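# Every Admissible Coefficient Is an Optimal Control for a Strongly Degenerate Parabolic Equation with Suitable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control problem in coefficients of Marinoschi, Mininni and Romanelli on a $C^2$ domain. The control is a diffusion coefficient with bounded gradient which vanishes at an interior point, and the cost involves two mean values of the state. We show that the eikonal representation of the optimal control, known under a sign condition on a switching function, has no unconditional counterpart. Every admissible coefficient is the unique global minimizer, with positive cost and identically zero switching function, for a suitable bounded source and suitable targets. If both means enter the cost, the source can be taken nonnegative. If only one enters, the data are bounded, nonnegative and nontrivial, the cost is positive and the boundary values are strictly admissible, then the eikonal equation does hold in a boundary layer, but this layer can be arbitrarily thin. Finally, when the bounds on the coefficient and their gap vanish exactly to order $k$, we determine the best modulus of stability that the problem can have, and show that our examples attain it.

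**Keywords** Optimal control, Inverse optimality, Singular controls, Degenerate diffusion equations, Eikonal equation, Logarithmic stability

**MSC 2020:** 49K20, 49N45, 49K40, 35K65, 35R30

## 1 Introduction

When the diffusivity of a material is designed under bounds on its values and on its slope, one expects the best design to exhaust these bounds. It should either touch an obstacle or have maximal slope, that is, solve an eikonal equation. Explicit optimal coefficients of this kind were found in [1], [2], and in [3] for a one-dimensional strongly degenerate equation with mixed boundary conditions. In several dimensions, Marinoschi, Mininni and Romanelli [4] proved existence for a cost depending on two mean values of the state. They represented the approximating optimal controls by the eikonal equation on sets where a switching function has a strict sign, and based an algorithm on the hypothesis that this function is positive.

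It is natural to ask what remains true without such a hypothesis. Bang-bang principles hold for some bilinear problems (see [5]), and for boundary control with terminal observation as soon as the optimal cost is positive (see [6], where a control with infinitely many switches is constructed). We prove that in the problem of [4] optimality, even with uniqueness and positive cost, imposes no restriction at all on the coefficient. This solves the inverse optimality problem, in the spirit of Kalman [7]. In convex problems such as [6], examples are obtained by arranging the first order conditions. That method is not sufficient here, because the state depends nonlinearly on the control and global optimality has to be proved directly.

The construction also bears on identification. A nondegenerate diffusivity is determined, under suitable assumptions, by a whole stationary state [8] or a whole final state [9], [10]. We show that a single number, the total heat at the final time, distinguishes a prescribed coefficient from all the others, for a source adapted to that coefficient.

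## 2 Statement of the problem

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain containing the origin, with connected boundary $\Gamma$ of class $C^2$, and let $Q=(0,T)\times\Omega$. For $y_0\in L^2(\Omega)$ and $f\in L^2(Q)$, the state $y^u$ solves

$$y_t-\nabla\cdot(u\nabla y)=f\ \text{ in }Q,\qquad y(0)=y_0,\qquad y=0\ \text{ on }(0,T)\times\Gamma. \tag{1}$$

The obstacles $u_m,u_M\in W^{1,\infty}(\Omega)$ satisfy, for some $k\ge N$ and $\alpha,\rho,C_0>0$,

$$0<u_m<u_M\le\alpha u_m\ \text{ on }\overline\Omega\setminus\{0\},\qquad u_M\le C_0|x|^k,\qquad |\nabla u_m|,|\nabla u_M|<\rho. \tag{2}$$

The admissible set

$$U=\{u\in W^{1,\infty}(\Omega);\ u_m\le u\le u_M,\ u=u_\Gamma\text{ on }\Gamma,\ |\nabla u|\le\rho\text{ a.e.}\}$$

is assumed nonempty. It is convex and compact in $C(\overline\Omega)$. Set

$$m_1(u)=\int_\Omega y^u(T)\,dx,\qquad m_2(u)=\int_Q y^u\,dxdt.$$

Given weights $\lambda_1,\lambda_2\ge0$, not both zero, and targets $M_1,M_2\ge0$, the problem is

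$$\text{Minimize }\ J(u)=\frac{\lambda_1}{2}(m_1(u)-M_1)^2+\frac{\lambda_2}{2}(m_2(u)-M_2)^2\ \text{ over }u\in U. \tag{P}$$

This is the setting of [4], except that $\Gamma$ is there of class $C^1$. In the approximating problem $(P_\varepsilon)$ of [4], $U$ is replaced by the set $U_\varepsilon$ with obstacles $u_m+\varepsilon$, $u_M+2\varepsilon$ and a prescribed trace $u_\Gamma^\varepsilon$.

With $v\in U$ we associate the residuals $a_i=\lambda_i(m_i(v)-M_i)$. Then $J(v)>0$ if and only if $(a_1,a_2)\ne(0,0)$, and expanding the squares gives

$$J(u)-J(v)\ge a_1(m_1(u)-m_1(v))+a_2(m_2(u)-m_2(v)). \tag{3}$$

The dual state $p$ solves $p_t+\nabla\cdot(v\nabla p)=a_2$, with $p(T)=-a_1$ and $p=0$ on $(0,T)\times\Gamma$. The switching function is

$$\Phi(x)=-\int_0^T\nabla y^v(t,x)\cdot\nabla p(t,x)\,dt .$$

By [4, Proposition 4.1], every solution $v$ of (P) satisfies

$$\int_\Omega(v-u)\Phi\,dx\ge0\quad\text{for all }u\in U. \tag{4}$$

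Propositions 5.2 and 5.3 of [4] give $|\nabla v|=\rho$ for a solution $v$ of $(P_\varepsilon)$ on the sets $\{\Phi>0,\ v<u_M+2\varepsilon\}$ and $\{\Phi<0,\ v>u_m+\varepsilon\}$, provided these are smooth domains.

Section 3 collects properties of the state system. In Section 4 we make an arbitrary $v\in U$ the unique solution of (P). Section 5 treats nonnegative data with a single weight, Section 6 gives the sharp modulus of stability, and Section 7 contains an explicit example.

## 3 Properties of the state system

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $c,C$ for positive constants which may change from line to line. Let $B_R=B(0,R)$, $d=\operatorname{dist}(\cdot,\Gamma)$ and $\Omega_\delta=\{x\in\Omega;\ d(x)<\delta\}$, and let $\partial_\nu$ be the inner normal derivative. Fix $R_0\in(0,1)$ with $B_{4R_0}\subset\Omega$. Fix also $\delta_0>0$ such that $d\in C^2(\overline\Omega_{2\delta_0})$ and $0\notin\overline\Omega_{2\delta_0}$.

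The energy space is

$$V=\{y\in L^2(\Omega);\ \sqrt u\,\nabla y\in (L^2(\Omega))^N,\ y=0\text{ on }\Gamma\},$$

where the gradient is taken in $\Omega\setminus\{0\}$. By (2), $V$ does not depend on $u\in U$. The symmetric Dirichlet form $\int_\Omega u\nabla y\cdot\nabla z\,dx$ on $V$ defines a self-adjoint operator $A_u\ge0$. The operators $S_u(t)=e^{-tA_u}$ are self-adjoint, injective, positivity preserving and contractive on $L^\infty(\Omega)$ (see [11]).

Our main object is

$$q_u(t)=S_u(t)1 .$$

It belongs to $L^2(0,T;V)$ and satisfies $0\le q_u\le1$. It is nonincreasing in $t$, because $q_u(t+s)=S_u(t)q_u(s)\le q_u(t)$. With $F(t)=\int_0^tf(s)ds$, Duhamel's formula and the symmetry of $S_u$ give

$$\begin{aligned}
m_1(u)&=\langle y_0,q_u(T)\rangle+\int_0^T\langle f(T-s),q_u(s)\rangle ds,\\
m_2(u)&=\int_0^T\langle y_0+F(T-s),q_u(s)\rangle ds .
\end{aligned} \tag{5}$$

The dual state is

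$$p(t)=-a_1q_v(T-t)-a_2\int_0^{T-t}q_v(s)ds. \tag{6}$$

We use Moser's Harnack inequality [12] in the following form. Suppose that $\mu\le u\le\Lambda\mu$ in $B(x,2b)$, with $\mu>0$, and put $\theta=b^2/\mu$. A nonnegative weak solution of $Y_t=\nabla\cdot(u\nabla Y)$ in $(t-\theta,t+2\theta)\times B(x,2b)$ is continuous and satisfies

$$Y(t,x)\le C_H\,Y(t+\theta,x')\quad\text{for }|x'-x|\le b,\qquad C_H=C_H(N,\Lambda)\geq 1. \tag{7}$$

The set $\Omega\setminus\{0\}$ is connected and $S_u(t)$ is injective. Hence, if $h\in L^\infty(\Omega)$ is nonnegative and nonzero, $S_u(t)h$ is continuous and positive on $(0,\infty)\times(\Omega\setminus\{0\})$.

**Lemma 3.1.** *For $u,v\in U$ we have $(u-v)^2/u\le\alpha v$ and*

$$\sup_{t\in[0,T]}\|q_u(t)-q_v(t)\|^2\le\frac12\int_Q\frac{(u-v)^2}{u}|\nabla q_v|^2dxdt. \tag{8}$$

**Proof.** The first inequality follows from $\alpha^{-1}\le u/v\le\alpha$. The difference $e=q_u-q_v$ vanishes at $t=0$ and satisfies

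$$\frac12\frac{d}{dt}\|e\|^2+\int_\Omega u|\nabla e|^2dx=-\int_\Omega(u-v)\nabla q_v\cdot\nabla e\,dx .$$

Young's inequality gives (8). □

**Lemma 3.2.** *Let $u\in U$, $h\in L^\infty(\Omega)$ and $0<t\le T$. Then*

$$\|S_u(t)h\|_{C^1(\overline\Omega_{\delta_0})}\le Ct^{-3/4}\|h\|_\infty, \tag{9}$$

*with $C$ independent of $u,h,t$. The map $u\mapsto q_u(t)$ is continuous from $U$ to $C^1(\overline\Omega_{\delta_0})$. If $h\ge0$ and $h\ne0$, there is $c=c(u,h,t)>0$ such that*

$$S_u(t)h\ge c\,d\quad\text{in }\Omega_{\delta_0}. \tag{10}$$

**Proof.** A symmetric sub-Markovian semigroup is holomorphic and contractive on $L^{2N}$ in a sector depending only on $N$ (see [11, Theorem 3.13]). Thus $\|A_uS_u(t)h\|_{L^{2N}}\le Ct^{-1}\|h\|_\infty$. In $\Omega_{2\delta_0}$ the coefficients $u\in U$ are uniformly positive and uniformly Lipschitz. The elliptic $W^{2,p}$ estimates up to the boundary [13, Chapter 9] therefore give

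$$\|S_u(t)h\|_{W^{2,2N}(\Omega_{\delta_0})}\le Ct^{-1}\|h\|_\infty .$$

Now (9) follows from the interpolation inequality $\|z\|_{C^1}\le C\|z\|_{W^{2,2N}}^{3/4}\|z\|_{L^{2N}}^{1/4}$.

By (8) and dominated convergence, $u\mapsto q_u(t)$ is continuous into $L^2(\Omega)$. The compact embedding of $W^{2,2N}$ in $C^1$ gives the stated continuity.

For (10), let $Y(s)=S_u(s)h$ and

$$b(s,x)=\exp\big(K[d(x)-2\delta_0(t-s)/t]\big)-1\quad\text{on }[t/2,t]\times\overline\Omega_{\delta_0}.$$

For large $K$,

$$b_s-\nabla\cdot(u\nabla b)=K(b+1)\big(2\delta_0/t-Ku-\nabla\cdot(u\nabla d)\big)\le0 .$$

Moreover $b\le0$ at $s=t/2$ and on $\Gamma$, while $Y$ has a positive minimum on $[t/2,t]\times\{d=\delta_0\}$. The weak maximum principle gives $Y\ge cb$. At $s=t$ this implies (10). □

## 4 Construction of data with a prescribed optimal control

The symmetry of the semigroup gives the classical identity

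$$\langle q_u(t),q_u(s)\rangle=\langle1,q_u(t+s)\rangle. \tag{11}$$

Its left side is quadratic in $q_u$ and its right side is linear. Identities of this type are used in the boundary control method to compute scalar products of states from observations (see [14]). Here (11) will turn a mean value into a squared distance.

Fix a nonnegative $\varphi_1\in C_0^\infty(T/3,T/2)$ with integral 1. Choose $\varphi_3\in C_0^\infty(T/3,T/2)$ with $\varphi_3\ge|\varphi_1'|$, and put $\varphi_2=\varphi_3+\varphi_1'\ge0$. These functions are extended by zero to $\mathbb R$. Define

$$w_j^u=\int_0^T\varphi_j(t)q_u(t)dt,\qquad D(u,v)=\sum_{j=1}^3\|w_j^u-w_j^v\|^2 .$$

The function $D$ is bounded on $U\times U$. For a given $v\in U$ set

$$G=G_+-G_-,\qquad G_+(s)=\sum_{j=1}^3(\varphi_j*\varphi_j)(s),\qquad G_-(s,x)=2\sum_{j=1}^3\varphi_j(s)w_j^v(x).$$

Here $G_+\ge0$ is supported in $(2T/3,T)$ and has integral at least 1. The function $G_-$ vanishes for $s\notin(T/3,T/2)$, and $0\le G_-\le C_1$ with $C_1$ independent of $v$.

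**Lemma 4.1.** *Let $\kappa=\sum_j\|w_j^v\|^2$. For every $u\in U$,*

$$\int_0^T\langle G(s),q_u(s)\rangle ds=D(u,v)-\kappa. \tag{12}$$

*Moreover, the function $Z(s)=\int_s^TS_v(r-s)G(r)dr$ satisfies*

$$\int_0^T\nabla Z(s,x)\cdot\nabla q_v(s,x)ds=0\quad\text{for a.e. }x\in\Omega. \tag{13}$$

**Proof.** By (11), $\int_0^T(\varphi_j*\varphi_j)(s)\langle1,q_u(s)\rangle ds=\|w_j^u\|^2$. The left side of (12) is therefore $\sum_j(\|w_j^u\|^2-2\langle w_j^v,w_j^u\rangle)$, which proves (12).

Since $S_v(r)q_v(t)=q_v(r+t)$, we have $Z(s)=\int_0^TK(s,t)q_v(t)dt$, where

$$K(s,t)=\sum_j\Big[(\varphi_j*\varphi_j)(s+t)-2\int_s^\infty\varphi_j(r)\varphi_j(s+t-r)dr\Big].$$

The substitution $r\mapsto s+t-r$ turns the integral over $(t,\infty)$ in $K(t,s)$ into the integral over $(-\infty,s)$. Hence $K(s,t)+K(t,s)=0$. For a.e. $x$ we have $\nabla q_v(\cdot,x)\in (L^2(0,T))^N$, and the left side of (13) equals

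$$\int_0^T\!\!\int_0^TK(s,t)\,\nabla q_v(t,x)\cdot\nabla q_v(s,x)\,dtds=0.\qquad\square$$

Next we show that $D$ separates the coefficients. Put

$$g_u=A_uw_1^u=\int_0^T\varphi_1'(t)q_u(t)dt=w_2^u-w_3^u .$$

We can write

$$g_u=S_u(T/4)h_u,\qquad h_u=\int\varphi_1'(t)q_u(t-T/4)dt=-\int\varphi_1(t)\,\partial_tq_u(t-T/4)dt. \tag{14}$$

Thus $h_u$ is bounded and nonnegative. If it were zero, then $A_uq_u(t)=0$ for some $t>0$. The function $q_u(t)$ would be constant with zero trace, contradicting the injectivity of $S_u(t)$. Consequently $g_u>0$ in $\Omega\setminus\{0\}$.

The next proof tests the equation with the relative difference of the coefficients, a device used in the nondegenerate case in [8] and [10, Lemma 2.6]. In our case this function need not belong to $V$, and it has to be localized.

**Proposition 4.1.** *Let $u,v\in U$, $\psi=(u-v)/v$ and $\mu(R)=\min_{\overline\Omega\setminus B_R}u_m$. For $0<R\le R_0$,*

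$$\int_\Omega\psi^2g_v\,dx\le C\Big(R+\frac{D(u,v)^{1/4}}{\mu(R)}\Big), \tag{15}$$

*with $C$ independent of $u,v,R$. In particular, $D(u,v)=0$ implies $u=v$.*

**Proof.** Write $D=D(u,v)$, $w=w_1^v$ and $e=w_1^v-w_1^u$. Then $\|e\|+\|g_u-g_v\|\le CD^{1/2}$. The functions $g_u$ are uniformly bounded, and $\int_\Omega u|\nabla w_1^u|^2dx=\langle g_u,w_1^u\rangle\le C$. Hence $\sqrt v\,\nabla w$ and $\sqrt u\,\nabla e$ are bounded in $L^2$. Also $|\psi|\le\alpha$, $|\nabla\psi|\le C/v$, and $\psi=0$ on $\Gamma$. For $\xi\in V$,

$$\int_\Omega(u-v)\nabla w\cdot\nabla\xi\,dx=\int_\Omega u\nabla e\cdot\nabla\xi\,dx+\langle g_u-g_v,\xi\rangle. \tag{16}$$

We first take $\xi=ve$. Since $\psi ve=(u-v)e\in V$, the left side of (16) equals

$$\langle g_v,(u-v)e\rangle-\int_\Omega v^2e\,\nabla w\cdot\nabla\psi\,dx,$$

and its modulus is at most $C\|e\|$. On the right side, the terms $\int_\Omega ue\nabla e\cdot\nabla v\,dx$ and $\langle g_u-g_v,ve\rangle$ obey the same bound. Hence $\int_\Omega uv|\nabla e|^2dx\le C\|e\|$, and so

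$$\|u\nabla e\|\le CD^{1/4}. \tag{17}$$

Now let $\chi$ be a Lipschitz function with $0\le\chi\le1$, $\chi=0$ in $B_R$, $\chi=1$ outside $B_{2R}$ and $|\nabla\chi|\le1/R$. Both $\chi\psi$ and $\chi\psi^2$ belong to $V$, and

$$\nabla(\chi\psi^2)=2\psi\nabla(\chi\psi)-\psi^2\nabla\chi .$$

Testing $A_vw=g_v$ with $\chi\psi^2$ and using (16) with $\xi=\chi\psi$, we obtain

$$\int_\Omega\chi\psi^2g_v\,dx=2\int_\Omega u\nabla e\cdot\nabla(\chi\psi)dx+2\langle g_u-g_v,\chi\psi\rangle-\int_\Omega v\psi^2\nabla w\cdot\nabla\chi\,dx .$$

Since $\mu(R)\le C_0R$, we have $|\nabla(\chi\psi)|\le C/\mu(R)$. By (17), the first two terms are at most $CD^{1/4}/\mu(R)$. The last one is at most $C\|\sqrt v\,\nabla\chi\|\le CR^{(k+N-2)/2}\le CR$. Adding $\int_{B_{2R}}\psi^2g_v\,dx\le CR^N$ gives (15).

If $D=0$, we let $R\to0$ and use $g_v>0$. □

We can now prove the main result.

**Theorem 4.1.** *Let $\lambda_1,\lambda_2\ge0$ be not both zero, let $y_0=0$, and let $v\in U$ be arbitrary. There exist $f\in C^\infty([0,T];L^\infty(\Omega))$, targets $M_1,M_2\ge0$ and $\eta>0$ such that*

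$$J(v)>0,\qquad J(u)\ge J(v)+\eta D(u,v)\quad\text{for all }u\in U. \tag{18}$$

*In particular, $v$ is the unique solution of* (P). *Its switching function vanishes a.e. in $\Omega$. If $\lambda_1\lambda_2>0$, one can take $f\ge0$.*

**Proof.** We shall choose the data so that the residuals at $v$ satisfy

$$a_1f(T-s)+a_2F(T-s)=\eta G(s)\quad\text{on }[0,T],\qquad\eta>0. \tag{19}$$

Suppose that this is done. Then $(a_1,a_2)\ne(0,0)$, and (18) follows from (3), (5) and (12). Uniqueness follows from Proposition 4.1.

The function $a_1y^v(t)+a_2\int_0^ty^v(r)dr$ is the state with zero initial value and source $a_1f+a_2F$. By (19) it equals $\eta Z(T-t)$. Using (6), Fubini's theorem and (13), we get

$$\Phi=\int_0^T\nabla\Big(a_1y^v(T-s)+a_2\int_0^{T-s}y^v(r)dr\Big)\cdot\nabla q_v(s)ds=\eta\int_0^T\nabla Z\cdot\nabla q_v\,ds=0 .$$

It remains to arrange (19).

*One weight.* If $\lambda_2=0$, take $f(t)=-G(T-t)$. If $\lambda_1=0$, take $f(t)=(\partial_sG)(T-t)$, so that $F(t)=-G(T-t)$. Let $i$ be the index with $\lambda_i>0$. By (5) and (12),

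$$m_i(u)=\kappa-D(u,v)\quad\text{for all }u\in U. \tag{20}$$

With $M_i=\kappa+1$ we have $a_i=-\lambda_i$, and (19) holds with $\eta=\lambda_i$.

*Two weights.* Choose $\beta\ge1$ with $e^{\beta T/6}\ge C_1T+C_1+1$, and define

$$H(s)=\int_s^Te^{\beta(r-s)}G(r)dr,\qquad f(T-s)=G(s)+\beta H(s).$$

Since $-H'=G+\beta H$ and $H(T)=0$, we have $F(T-s)=H(s)$. Hence

$$f(T-s)-\beta F(T-s)=G(s).$$

For $s\ge T/2$ both $G(s)$ and $H(s)$ are nonnegative. For $s\le T/2$, the location of the supports of $G_\pm$ gives

$$H(s)\ge e^{\beta(2T/3-s)}-C_1Te^{\beta(T/2-s)}\ge e^{\beta T/6}-C_1T\ge C_1+1,$$

so that $f(T-s)\ge1$. Thus $f\ge0$ in $Q$ and $m_1(v)>0$. Finally, put

$$\eta=\lambda_1m_1(v),\qquad M_1=0,\qquad M_2=m_2(v)+\beta\eta/\lambda_2 .$$

Then $a_1=\eta$ and $a_2=-\beta\eta$, which gives (19). □

**Remark 4.1.** For each fixed $\varepsilon>0$, Theorem 4.1 holds for $(P_\varepsilon)$ and any $v\in U_\varepsilon$. The proof is the same, with $V=H_0^1(\Omega)$ and with $\chi\equiv1$ in Proposition 4.1. For the resulting data, the sets on which [4, Propositions 5.2 and 5.3] describe the control are empty. Those results are not contradicted, but their sign conditions cannot be replaced by uniqueness, positive cost and nonnegativity of the data.

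**Remark 4.2.** By (20), for $y_0=0$ and $f(t)=-G(T-t)$ the single equality $\int_\Omega y^u(T)dx=\int_\Omega y^v(T)dx$ implies $u=v$. The source must depend on $v$ in general, since a continuous real function cannot be injective on a convex set of dimension greater than one.

## 5 Nonnegative data and a single mean value

When only one weight is positive, the source in Theorem 4.1 changes sign. We now show that nonnegative data do restrict the optimal control, but only near $\Gamma$. In this section the boundary values are assumed *strictly admissible*:

$$u_m<u_\Gamma<u_M\ \text{ on }\Gamma,\qquad\|\nabla u_0\|_\infty<\rho\ \text{ for some }u_0\in U. \tag{21}$$

**Theorem 5.1.** *Assume* (21). *Let $y_0$ and $f$ be bounded, nonnegative and not both zero. Let $v$ solve* (P) *with $J(v)>0$ and $a_1a_2\ge0$; the last condition is automatic if $\lambda_1\lambda_2=0$. Then there is $\delta>0$ such that $\Phi$ has a strict sign in $\Omega_\delta$. If the sign is positive, $v$ is the largest element of*

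$$E=\{w\in W^{1,\infty}(\Omega_\delta);\ |\nabla w|\le\rho\text{ a.e.},\ w=v\text{ on }\partial\Omega_\delta\},$$

*and if it is negative, $v$ is the smallest. In both cases $|\nabla v|=\rho$ a.e. in $\Omega_\delta$.*

**Proof.** We treat $a_1,a_2\ge0$, the other case being symmetric. By (9), (6) and Duhamel's formula, the norms of $y^v(t)$ and $p(t)$ in $C^1(\overline\Omega_{\delta_0})$ are at most $Ct^{-3/4}$ and $C(T-t)^{-3/4}$. So $\Phi$ is continuous on $\overline\Omega_{\delta_0}$, and

$$\Phi=-\int_0^T\partial_\nu y^v\,\partial_\nu p\,dt\quad\text{on }\Gamma .$$

By (10), $\partial_\nu p(t)<0$ for $t<T$. Also $\partial_\nu y^v(t)\ge0$, with strict inequality for $t$ close to $T$. Thus $\Phi>0$ on $\Gamma$, and hence in some $\Omega_\delta$.

By (21), we can decrease $\delta$ so that every $w\in E$ lies between $u_m$ and $u_M$. Then $\max\{v,w\}$, extended by $v$, belongs to $U$, and (4) forces $w\le v$.

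Let $v$ be differentiable at $x\in\Omega_\delta$, and let $\overline{B(x,r)}\subset\Omega_\delta$. The function equal to $\min_{z\in\partial B(x,r)}(v(z)+\rho|\cdot-z|)$ in this ball and to $v$ elsewhere belongs to $E$. Hence $v(x)\ge v(z)+\rho r$ for some $z$ with $|z-x|=r$. Letting $r\to0$ gives $|\nabla v(x)|\ge\rho$. □

The set $U$ is compact and stable under maxima and minima. It therefore has a largest element $\overline u$ and a smallest element $\underline u$.

**Theorem 5.2.** *Let exactly one weight $\lambda_i$ be positive, and let $y_0=0$. Suppose that $v\in U$ coincides with $\overline u$, or with $\underline u$, in some $\Omega_\delta$. Then* (18) *holds for a nonnegative source $f\in C^\infty([0,T];L^\infty(\Omega))$, a target $M_i\ge0$ and some $\eta>0$. In particular, $v$ is the unique solution of* (P).

**Proof.** We write $m_i(u;f)$ to display the source. Let $f_0$ be the source for which (20) holds. It is bounded and vanishes near $t=0$. We shall add to $\pm f_0$ a large positive source which preserves the optimality of $v$.

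Let $\zeta(s)=(T-s)^i/i!$ and $W_u=\int_0^T\zeta(s)q_u(s)ds$. Then

$$A_uW_u=\zeta(0)+\int_0^T\zeta'(s)q_u(s)ds. \tag{22}$$

By Lemma 3.2, the function $(u,x)\mapsto\nabla W_u(x)\cdot\nabla d(x)$ is continuous on the compact set $U\times\overline\Omega_{\delta_0}$ and positive on $U\times\Gamma$. After decreasing $\delta$, we have

$$\nabla W_u\cdot\nabla d>0\ \text{ in }\Omega_\delta,\quad\text{for all }u\in U. \tag{23}$$

Put $b=(1-d/\delta)^+$ and $\chi=1-b^3$. Then $\chi\in C^2(\overline\Omega)$, $\chi=0$ on $\Gamma$, and $\nabla\chi=3\delta^{-1}b^2\nabla d$. If $\delta$ is small enough,

$$A_v\chi=6\delta^{-2}vb-3\delta^{-1}b^2\,\nabla\cdot(v\nabla d)\ge b .$$

The bounded source $f_1=\chi+tA_v\chi$ therefore satisfies $f_1\ge1-b+tb\ge\min\{1,t\}$. By (5) and (22),

$$m_i(u;f_1)=\int_0^T\langle-\zeta'\chi+\zeta A_v\chi,\,q_u\rangle ds=\zeta(0)\int_\Omega\chi\,dx+\int_{\Omega_\delta}(v-u)\nabla\chi\cdot\nabla W_u\,dx. \tag{24}$$

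Choose $K>0$ so large that $Kf_1\ge|f_0|$ and $Km_i(v;f_1)>\kappa$.

If $v=\overline u$ in $\Omega_\delta$, the last integral in (24) is nonnegative by (23). For $f=Kf_1-f_0$, (20) then gives $m_i(u)\ge m_i(v)+D(u,v)$ and $m_i(v)>0$. We take $M_i=0$.

If $v=\underline u$ in $\Omega_\delta$, that integral is nonpositive. For $f=Kf_1+f_0$ we get $m_i(u)\le m_i(v)-D(u,v)$, and we take $M_i=m_i(v)+1$.

In both cases (3) yields (18). □

**Remark 5.1.** The layer in Theorem 5.1 can be arbitrarily thin. Let $w\in U$ satisfy $\rho'=\|\nabla w\|_\infty<\rho$, and let $\delta>0$. The function

$$v=\min\{\overline u,\ w+(\rho-\rho')(\delta-d)^+\} \tag{25}$$

belongs to $U$, equals $\overline u$ near $\Gamma$, and equals $w$ outside $\Omega_\delta$. Theorem 5.2 applies to it.

For coefficients which are $C^1$ near the boundary, the two theorems give an exact characterization.

**Corollary 5.1.** *Assume* (21), *let exactly one weight be positive, and let $v\in U$ be of class $C^1$ on some $\overline\Omega_\delta$. The following are equivalent.*

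(i) *$v$ solves* (P) *with positive cost, for some target and some bounded nonnegative data $(y_0,f)\ne(0,0)$.*

(ii) *$|\nabla v|=\rho$ near $\Gamma$.*

(iii) *$v$ is the unique solution of* (P), *with positive cost, for some such data and target.*

**Proof.** Clearly (iii) implies (i), and (i) implies (ii) by Theorem 5.1.

Assume (ii). The tangential gradient of $v$ on $\Gamma$ has norm at most $\|\nabla u_0\|_\infty<\rho$. So $\partial_\nu v$ does not vanish, and it has constant sign because $\Gamma$ is connected. Suppose it is positive. Then $\nabla v\cdot\nabla d\ge c$ in a layer where $|\nabla v|=\rho$.

From a point $x$ of this layer, follow a solution of $\gamma'=-\nabla v(\gamma)/\rho$, which exists by Peano's theorem. It has unit speed, and $d$ decreases along it at rate at least $c/\rho$. It thus reaches a point $x'\in\Gamma$ after a finite length $\ell$. For every $u\in U$,

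$$v(x)=u_\Gamma(x')+\rho\ell\ge u(x).$$

Hence $v=\overline u$ in the layer. If $\partial_\nu v<0$, the same argument gives $v=\underline u$. Theorem 5.2 now yields (iii). □

## 6 The best possible stability

We now measure how well the cost can locate its minimizer. We drop (21) and assume that the degeneracy has exact order $k$:

$$\min\{u_m,\ u_M-u_m\}\ge c_0|x|^k\quad\text{in }\Omega,\qquad c_0>0. \tag{26}$$

For a solution $v$ of (P) and $\tau>0$, define

$$\omega(\tau)=\sup\{\|u-v\|_\infty;\ u\in U,\ J(u)\le J(v)+\tau\}.$$

The relevant quantity is the intrinsic distance $\sigma(R)=\int_R^{R_0}s^{-k/2}ds$. It equals $\log(R_0/R)$ if $k=2$. If $k>2$, it is comparable to $R^{1-k/2}$ for $R\le R_0/2$. The next lemma combines the exponential weight method (see [15]) with a Harnack chain (see [16]).

**Lemma 6.1.** *Assume* (26) *and let $v\in U$. There are $c,C>0$ such that, for $0<R\le R_0/2$,*

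$$\int_0^T\!\!\int_{B_R}v|\nabla q_v|^2dxdt\le Ce^{-c\sigma(R)^2}, \tag{27}$$

$$g_v(x)\ge c\,d(x)\,e^{-C\sigma(R)^2}\quad\text{for }x\in\Omega\setminus B_R. \tag{28}$$

**Proof.** Put $\gamma=\sigma(R)/(8C_0T)$. Let $\xi=\exp(\gamma\min\{\sigma(|x|),\sigma(R)\})-1$ in $B_{R_0}$, and $\xi=0$ elsewhere. This function is Lipschitz, and (2) gives $v|\nabla\xi|^2\le2C_0\gamma^2(\xi^2+1)$.

The function $z=1-q_v$ takes values in $[0,1]$ and vanishes at $t=0$. We test its equation with $z\xi^2\in V$. With $I(t)=|\Omega|+\int_\Omega z^2\xi^2dx$, we obtain

$$I'(t)+\int_\Omega v\xi^2|\nabla z|^2dx\le4\int_\Omega vz^2|\nabla\xi|^2dx\le8C_0\gamma^2I(t).$$

By Gronwall's lemma,

$$\int_Qv\xi^2|\nabla z|^2dxdt\le|\Omega|e^{8C_0\gamma^2T}=|\Omega|e^{\gamma\sigma(R)}.$$

In $B_R$ we have $\xi^2\ge ce^{2\gamma\sigma(R)}$, and (27) follows.

By (14), $g_v=Y(T/4)$, where $Y(t)=S_v(t)h_v$. For $|x|\ge R_0$, (28) follows from the positivity of $Y$ and from (10).

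Let $R\le|x|<R_0$ and write $\sigma=\sigma(|x|)$. Choose an integer $n$ with

$$\max\{4\sigma,\ 2^{k+4}\sigma^2/(c_0T)\}\le n\le C(1+\sigma^2).$$

On the ray from the origin through $x$, take points $x_0,\dots,x_n=x$ whose moduli $s_j$ satisfy $\sigma(s_j)=j\sigma/n$. Put $b_j=s_j^{k/2}\sigma/n$. Then $|x_{j+1}-x_j|\le b_j\le s_j/4$. In $B(x_j,2b_j)$,

$$\mu_j:=c_0(s_j/2)^k\le v\le3^k(C_0/c_0)\mu_j .$$

The time step $\theta=b_j^2/\mu_j=2^k\sigma^2/(c_0n^2)$ does not depend on $j$, and $n\theta\le T/16$. Applying (7) $n$ times, we find

$$g_v(x)\ge C_H^{-n}\,Y(T/4-n\theta,x_0)\ge C_H^{-n}\min_{[T/8,T/4]\times\partial B_{R_0}}Y .$$

Since $\sigma\le\sigma(R)$, this proves (28). □

For $a>0$ and small $\tau>0$, set

$$\omega_a(\tau)=\begin{cases}a\,|\log\tau|^{-k/(k-2)},&k>2,\\[2pt] \exp\big(-a^{-1}\sqrt{|\log\tau|}\big),&k=2.\end{cases}$$

**Theorem 6.1.** *Assume* (26).

(i) *For all $y_0\in L^2(\Omega)$, $f\in L^2(Q)$, all weights and targets, and every solution $v$ of* (P), *there is $c>0$ such that $\omega(\tau)\ge\omega_c(\tau)$ for small $\tau$.*

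(ii) *For every $v\in U$ and the data of Theorem* 4.1, *there is $C>0$ such that $\omega(\tau)\le\omega_C(\tau)$ for small $\tau$. The same holds for the coefficients and data of Theorem* 5.2.

**Proof.** (i) Let $R\le R_0/2$ be so small that $C_0R^k<\rho R/2$, and take $x_1$ with $|x_1|=R/2$. If $v(x_1)\le\frac12(u_m+u_M)(x_1)$, define

$$u=\max\{v,\ u_M(x_1)-\rho|x-x_1|\}\quad\text{in }B_R.$$

Otherwise define $u=\min\{v,\ u_m(x_1)+\rho|x-x_1|\}$ in $B_R$. In both cases $u=v$ near $\partial B_R$, and we extend $u$ by $v$. The obstacles are $\rho$-Lipschitz in $B_R$, so $u\in U$. By (26), $\|u-v\|_\infty\ge cR^k$.

On the other hand, (5), Lemma 3.1 and (27) give

$$J(u)-J(v)\le C\sup_{t\in[0,T]}\|q_u(t)-q_v(t)\|\le Ce^{-c\sigma(R)^2}.$$

For small $\tau$, choose $R$ so that the last expression equals $\tau$. Then $\sigma(R)^2\le C|\log\tau|$. The behavior of $\sigma$ recalled above turns $\omega(\tau)\ge cR^k$ into the asserted bound.

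(ii) Let $u\ne v$ and $J(u)\le J(v)+\tau$. By (18), $D=D(u,v)\le\tau/\eta$. We apply (15) with $\mu(R)\ge c_0R^k$ and $R=cD^{1/(4k+4)}$, and obtain

$$\int_\Omega\psi^2g_v\,dx\le C\tau^{1/(4k+4)}. \tag{29}$$

Let $\ell=\|u-v\|_\infty$ be attained at $x_1$. Since $|\nabla(u-v)|\le2\rho$ and $u=v$ on $\Gamma$, we have $d(x_1)\ge\ell/(2\rho)$. In the ball $B(x_1,\ell/(4\rho))$ it follows that

$$d\ge\ell/(4\rho),\qquad C_0|x|^k\ge|u-v|\ge\ell/2 .$$

This ball therefore lies outside $B_R$, where now $R=c_1\ell^{1/k}$. The constant $c_1$ is independent of $u$ and is chosen so small that also $R\le R_0/2$. By (28),

$$\int_\Omega\psi^2g_v\,dx\ge c\,\ell^{N+3}e^{-C\sigma(R)^2}\ge c\,e^{-C'\sigma(R)^2}.$$

The last step uses $\sigma(R)\ge\log(R_0/R)\ge\log2$. Comparing with (29), we get $\sigma(c_1\ell^{1/k})^2\ge c|\log\tau|$ for small $\tau$. This gives $\ell\le\omega_C(\tau)$. □

Under (26), no choice of data therefore yields a growth condition $J(u)-J(v)\ge c\|u-v\|_\infty^r$ with finite $r$. The exponent $k/(k-2)$ for $k>2$ and the square root for $k=2$ are sharp. The theorem does not identify the best constants.

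## 7 A particular case

Let $\Omega$ be the unit disc of $\mathbb R^2$, and take

$$u_m=\tfrac12|x|^2,\qquad u_M=2|x|^2,\qquad u_\Gamma=1,\qquad\rho=6,\qquad v=|x|^2 .$$

Conditions (2), (21) and (26) hold with $k=2$. The coefficient $v$ touches the obstacles only at the origin, and $|\nabla v|\le\rho/3$ everywhere.

In the variable $s=-\log|x|$, the equation for $q_v$ becomes $q_t=q_{ss}-2q_s$ on $s>0$. Hence

$$q_v(t,x)=\mathcal N\Big(\frac{s-2t}{\sqrt{2t}}\Big)-e^{2s}\,\mathcal N\Big(-\frac{s+2t}{\sqrt{2t}}\Big),$$

where $\mathcal N$ is the standard normal distribution function. The source and the targets of Theorem 4.1 are obtained from this formula by quadratures.

For $\lambda_1=\lambda_2=1$ this gives a problem with zero initial state, a bounded nonnegative radial source and positive optimal cost. Its only solution is $|x|^2$, which satisfies the eikonal equation at no point. For small $\tau$, its modulus of stability satisfies

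$$e^{-C\sqrt{|\log\tau|}}\le\omega(\tau)\le e^{-c\sqrt{|\log\tau|}} .$$

For $\lambda_2=0$, the same coefficient is the unique solution for a source which changes sign. By Corollary 5.1, it is not a solution with positive cost for any nontrivial bounded nonnegative data. It becomes one after the modification (25), with $w=|x|^2$, in an arbitrarily thin annulus along $\Gamma$.
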